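# A Short Proof of the Borgwardt–Huhn Lower Bound on the Average Number of Pivot Steps – for Every Variant Started Independently of the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs

$$\text{maximize } v^Tx \text{ subject to } a_1^Tx\le 1,\dots,a_m^Tx\le 1$$

in $n$ variables, $m\ge n\ge 3$. The vectors $a_1,\dots,a_m,v$ are drawn independently from the unit ball with density proportional to $(1-\|a\|^2)^z$, $z>-1$, or uniformly from the unit sphere ($z=-1$). The starting vertex is selected independently of $v$. For this model Borgwardt and Huhn proved a lower bound on the expected number of pivot steps $s$, valid for every variant of the Simplex-Method. We obtain their theorem, for all values of its parameters, from the estimate

$$E_{m,n}[s+1]\ \ge\ \frac1{128}\Big(\frac{m}{\ln m}\Big)^{1/N},\qquad N=n+1+2z .$$

The proof is a single union bound. A long edge must have a feasible point far from the unit ball, and such a point is unlikely to survive the remaining constraints.

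A supplement, not needed for that proof, applies the same idea to entire paths. Under the same assumptions it removes the logarithm, and for $m\ge 2048^N$ it gives $E_{m,n}[s]\ge const.\,n\,m^{1/N}$.

**Keywords**
Linear Programming, Simplex-Method, Average-Case Complexity, Random Polyhedra
**AMS-Classification** 90C05, 68Q25, 60D05

## 1 The Problem and its Background

### 1.1 Notation

Throughout, $m\ge n\ge3$, and the task is to maximize $v^Tx$ over

$$X:=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}.$$

The vectors $a_1,\dots,a_m,v$ are independent and have a common distribution $\mu$ on the closed unit ball $\Omega_n$. For a parameter $z>-1$, the density of $\mu$ is proportional to $(1-\|a\|^2)^z$. These are the $z$-distributions of [3]. We also admit $z=-1$, meaning the uniform distribution on the unit sphere. We put

$$N:=n+1+2z\ \ge\ n-1\ \ge\ 2,\qquad w:=v/\|v\| .$$

With probability one, any $n$ of the $a_j$ are linearly independent and no point has more than $n$ active constraints. We assume this from now on. Then $X$ has vertices, and each vertex is the solution $x_\Delta$ of the equations $a_j^Tx=1$ $(j\in\Delta)$ for some $n$-element index set $\Delta$. Exactly $n$ edges, bounded or unbounded, leave a vertex. Each of them releases one active constraint and keeps the other $n-1$. Every edge is incident to a vertex.

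As in [3], the Simplex-Method has two phases.

- **Phase I** supplies a vertex $x_0$ of $X$, independently of $v$.
- **Phase II** moves along edges through vertices $x_0,\dots,x_s$ with increasing objective value. It stops when $x_s$ is optimal or when it finds an unbounded improving edge at $x_s$.

A *variant* is any rule, deterministic or randomized, for selecting the edges in Phase II.

### 1.2 Known Bounds and the Present Approach

The main theorem of Borgwardt and Huhn [3, Theorem 1] says that, for every variant, every $z>-1$ and every $\rho\ge2$, the expectation $E_{m,n}[s+1]$ is at least an absolute constant times

$$B:=m^{\frac1N-\frac{n-2}{\rho N^2}}\,(N+1)^{-\frac{n-1}{2\rho N}}\,(n+\rho)^{-\frac1N+\frac{N+n-2}{\rho N^2}}. \tag{1}$$

Their plan, which we keep, is to show that the path has to cover a fixed distance and that the edges are too short to do this quickly. To carry it out, they distribute the angular length of the path among its vertices and pass to the dual polytope. There they distinguish two kinds of facets and estimate the resulting integral-geometric formula with the Markov inequality.

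The closest later work is by Bonnet, Dadush, Grupel, Huiberts and Livshyts [2]. They treat the graph diameter for a Poisson number of constraints, with mean $m\ge2^{\Omega(n)}$, drawn from the sphere. They point out the following route to a bound of order $(m/\log m)^{1/(n-1)}$ [2, Section 1.3.2]. A net argument shows that the $a_j$ are dense on the sphere. Hence the dual polytope lies between two nearby balls, and hence its edges are short. This is the simplest earlier argument we know of, and Bach and Huiberts [1] use a version of it in smoothed analysis. By a considerably longer argument, which discretizes curves on the sphere, [2] reaches the order $n\,m^{1/(n-1)}$.

Our proof estimates the probability of a long edge of $X$ directly. It needs no net, no enclosing ball and no dual polytope. An unbounded edge is just a long edge, so the probability that $X$ is unbounded never has to be estimated. The only tool is a union bound over $n$-element sets of constraints, a standard device for random polytopes (see e.g. [5]). The complete proof occupies Sections 2 and 3.

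Section 4 is a supplement. It shows, under the assumptions of Section 1.1, that

$$E_{m,n}[s]\ \ge\ \frac{n-1}{4}\Big(\frac{m^{1/N}}{512}-2\Big).$$

For the sphere, this order of growth is the one found for the diameter in [2].

## 2 Geometrical Preparation

### 2.1 The height gained on a Simplex-Path

By the *Simplex-Path* we mean the $s$ edges traversed in Phase II, together with the final unbounded edge if there is one. It has at most $s+1$ edges, and

$$\text{the Simplex-Path contains a point } y \text{ with } w^Ty\ge1. \tag{2}$$

Indeed, $w\in\Omega_n\subset X$, so an optimal vertex satisfies $w^Tx_s\ge w^Tw=1$. On an unbounded improving edge, $w^Tx$ tends to infinity.

Since $w$ is symmetrically distributed and independent of $x_0$, we also have

$$P(w^Tx_0\le0)=\tfrac12 . \tag{3}$$

When this event occurs, the Simplex-Path has Euclidean length at least $1$, by (2).

### 2.2 The chance of cutting off a point

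For $\|x\|\ge1$ let $r(x):=\arccos(1/\|x\|)$. We show that

$$\mu\{a\mid a^Tx>1\}\ \ge\ \big(r(x)/\pi\big)^N. \tag{4}$$

Let $h:=a^Tx/\|x\|$. Integrating $(1-\|a\|^2)^z$ over a slice of radius $\sqrt{1-h^2}$ shows, by scaling, that $h$ has density proportional to $(1-h^2)^{z+\frac{n-1}2}=(1-h^2)^{\frac N2-1}$. For $z=-1$ this is the familiar marginal density of the sphere. So $\varphi:=\arccos h$ has density proportional to $\sin^{N-1}\varphi$ on $[0,\pi]$, and $a^Tx>1$ means $\varphi<r(x)$.

Put $\lambda:=r(x)/\pi$. Concavity of the sine gives $\sin(\lambda\varphi)\ge\lambda\sin\varphi$ on $[0,\pi]$. Therefore

$$\int_0^{\lambda\pi}\sin^{N-1}\varphi\,d\varphi=\lambda\int_0^{\pi}\sin^{N-1}(\lambda\varphi)\,d\varphi\ \ge\ \lambda^N\int_0^{\pi}\sin^{N-1}\varphi\,d\varphi ,$$

which is (4).

## 3 The lower bound on the average number of steps

### 3.1 The probability of a long edge

We claim that for $0<t\le1$

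$$P(X\text{ has an edge of length}\ge2t)\ \le\ m^n\exp\!\big(-(m-n)(t/4)^N\big), \tag{5}$$

where unbounded edges have infinite length.

Fix an $n$-element index set $\Delta$ and an index $i\in\Delta$, and condition on the vectors $a_j$, $j\in\Delta$. They determine the point $x_\Delta$ and the unit direction $d$ that releases constraint $i$, given by $a_i^Td<0$ and $a_j^Td=0$ for $j\in\Delta\setminus\{i\}$. Thus they determine the segment

$$S:=[x_\Delta,\ x_\Delta+2td].$$

The midpoint $c$ of $S$ satisfies $a_j^Tc=1$ for $j\in\Delta\setminus\{i\}$, so $\|c\|\ge1$. Since

$$\|c+td\|^2+\|c-td\|^2=2\|c\|^2+2t^2,$$

one endpoint $x$ of $S$ has $\|x\|^2\ge1+t^2$. For this endpoint $r(x)\ge\arctan t\ge\pi t/4$. By (4), each of the other $m-n$ constraints cuts off $x$, independently, with probability at least $(t/4)^N$. Hence

$$P(S\subset X)\ \le\ \exp\!\big(-(m-n)(t/4)^N\big).$$

Every edge of length at least $2t$ contains one of these $n\binom mn\le m^n$ segments. This proves (5).

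### 3.2 Choice of the parameter $t$

Let $k:=\frac1{32}(m/\ln m)^{1/N}$. We show that $E_{m,n}[s+1]\ge k/4$. This is trivial for $k<1$, so assume $k\ge1$. Then $m\ge32^N\ge2n$. For $t:=1/(2k)$ we get

$$(m-n)(t/4)^N\ \ge\ \frac m2\cdot\frac{4^N\ln m}{m}\ \ge\ (n+1)\ln m ,$$

because $4^N\ge4^{n-1}\ge2(n+1)$. So the probability in (5) is at most $1/m\le1/4$.

By (3), with probability at least $1/4$ the Simplex-Path has length at least $1$ while all its edges are shorter than $1/k$. In that case $s+1>k$. Consequently

$$E_{m,n}[s+1]\ \ge\ \frac1{128}\Big(\frac m{\ln m}\Big)^{1/N}. \tag{6}$$

It remains to compare (6) with (1). We discard the middle factor of $B$, which is at most $1$, and use $1\le n-2\le N$. This gives

$$B^N\ \le\ m^{1-\frac1{\rho N}}\,(n+\rho)^{\frac2\rho-1}.$$

Now $m^{1/(\rho N)}\ge\frac{\ln m}{\rho N}$. Moreover, Bernoulli's inequality gives $(n+2)^{\rho/2}\ge1+(n+1)\rho/2\ge n+\rho$ for $\rho\ge2$, so $(n+\rho)^{2/\rho}\le n+2\le N+3$. Since $N\ge 2$, we conclude that

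$$B^N\ \le\ \frac{m}{\ln m}\cdot\frac{\rho}{n+\rho}\cdot N(N+3)\ \le\ 4^N\frac m{\ln m}.$$

Together with (6), this is the theorem of Borgwardt and Huhn, with an explicit constant.

**Theorem 1**
*Let $m\ge n\ge3$, $z\ge-1$ and $\rho\ge2$. Let $a_1,\dots,a_m,v$ be independent with the $z$-distribution, and let $x_0$ be selected independently of $v$. Then every variant satisfies*

$$\begin{aligned}
E_{m,n}[s+1]\ &\ge\ \frac1{128}\Big(\frac m{\ln m}\Big)^{\frac1{n+1+2z}}\\
&\ge\ \frac1{512}\;m^{\frac1{n+1+2z}-\frac{n-2}{\rho(n+1+2z)^2}}\\
&\qquad\cdot(2z+n+2)^{-\frac{n-1}{2\rho(n+1+2z)}}\,(n+\rho)^{-\frac1{n+1+2z}+\frac{2n+2z-1}{\rho(n+1+2z)^2}} .
\end{aligned}$$

## 4 A supplement: removing the logarithm

The logarithm in (6) arises because we excluded every single long edge. It suffices to exclude paths with few edges that gain the required height. Only (2), (3) and (4) are used below.

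### 4.1 The chance of cutting a walk

Fix $w$ and an integer $k\ge2$, and put $\ell:=(n-1)(k-1)$. For $J\subset\{1,\dots,m\}$ let $X_J$ be the polyhedron defined by the constraints with indices in $J$.

A *walk* on $X_J$ starts at a vertex and follows successive edges, the last of which may be unbounded. We call it a *short ascent* if it has at most $\ell$ edges, starts in the halfspace $w^Tx\le0$, and contains a point $y$ with $w^Ty\ge1$. We claim that every short ascent $W$ satisfies

$$\mu\{a\mid a^Tx>1\text{ for some }x\in W\}\ \ge\ p:=\tfrac k2\,(4k)^{-N}. \tag{7}$$

Follow $W$ up to $y$. Mark the starting vertex, the vertices reached after $n-1,\,2(n-1),\dots$ edges, and finally $y$. This marks at most $k$ points. Two successive marked points share an active constraint, because $n-1$ edges cannot release all $n$ constraints active at a vertex. (This observation is the source of the factor $n-1$ in [2] as well.) Hence the caps

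$$C(x):=\{a\in\Omega_n\mid a^Tx\ge1\}$$

of successive marked points intersect.

Whenever the caps of two non-successive marked points intersect, delete the marks between them. We end with points $y_1,\dots,y_q$, $q\le k$, where $y_1$ is the starting vertex and $y_q=y$. Successive caps still intersect, and no point lies in more than two caps.

Every $a\in C(y_i)$ makes an angle of at most $r(y_i)$ with $y_i$. Also $w\in C(y_q)$, and the angle between $y_1$ and $w$ is at least $\pi/2$. The triangle inequality for angles therefore gives $2\sum_i r(y_i)\ge\pi/2$. By (4) and convexity,

$$\mu\Big(\bigcup_iC(y_i)\Big)\ \ge\ \frac12\sum_{i=1}^q\Big(\frac{r(y_i)}\pi\Big)^N\ \ge\ \frac q2\,(4q)^{-N}\ \ge\ p .$$

Since hyperplanes have $\mu$-measure zero, (7) follows.

### 4.2 The probability of a short ascent

We use the random halving technique of Haussler and Welzl [6] and of Clarkson and Shor [4]. Put each index into $J$ with probability $1/2$, independently of everything else. Consider the events

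$$A:\ X\text{ has a short ascent},\qquad A':\ \text{some short ascent of }X_J\text{ is contained in }X .$$

At most $n+\ell$ constraints are active at the vertices of a given short ascent of $X$. If all their indices belong to $J$, then this walk is also a short ascent of $X_J$. Hence

$$P(A')\ \ge\ 2^{-(n+\ell)}P(A).$$

On the other hand, condition on $J$ and on the vectors $a_j$, $j\in J$. The polyhedron $X_J$ has at most $\binom mn(1+n+\dots+n^\ell)\le m^nn^\ell$ short ascents. By (7), each of them survives the other $m-|J|$ constraints with probability at most $(1-p)^{m-|J|}$. The mean of this quantity over $J$ is $(1-p/2)^m$. So $P(A')\le m^nn^\ell\exp(-mp/2)$, and we obtain

$$P(A)\ \le\ (2m)^n(2n)^\ell\exp(-mp/2). \tag{8}$$

### 4.3 Choice of the parameter $k$

Take $k:=\lfloor m^{1/N}/512\rfloor$, and suppose first that $k\ge2$. Write $m=(4k\tau)^N$, so that $\tau\ge128$. Since $2^{N-1}\ge N$, we have $\tau^{N-1}\ge32N^2$, and thus

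$$mp/2=k\tau^N/4\ \ge\ 8N^2k\tau .$$

Next we use $4\cdot2^n\le m^n$, $\ \ln(2n)\le n\le3N/2$ and $\ln m=N\ln(4k\tau)\le2Nk\tau$. They give

$$\ln\!\big(4\,(2m)^n(2n)^\ell\big)\ \le\ 2n\ln m+n^2k\ \le\ 7N^2k\tau .$$

So (8) yields $P(A)\le1/4$ for every fixed $w$, and hence also for random $w$.

By (3), with probability at least $1/4$ we have $w^Tx_0\le0$ while $X$ has no short ascent. By (2), the Simplex-Path then has more than $\ell$ edges, so $s\ge\ell$. Therefore

$$E_{m,n}[s]\ge (n-1)(k-1)/4 .$$

This inequality is trivial for $k\le1$. We have proved the first assertion of the following theorem, and the other two are immediate consequences of it and of $s\ge0$.

**Theorem 2**
*Let $m\ge n\ge3$, $z\ge-1$ and $N=n+1+2z$. Let $a_1,\dots,a_m,v$ be independent with the $z$-distribution, and let $x_0$ be selected independently of $v$. Then every variant satisfies*

$$E_{m,n}[s]\ \ge\ \frac{n-1}4\Big(\frac{m^{1/N}}{512}-2\Big).$$

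*In particular, $E_{m,n}[s+1]\ge m^{1/N}/1024$. If $m\ge2048^N$, then $E_{m,n}[s]\ge(n-1)\,m^{1/N}/4096$.*

### 4.4 Concluding Remarks

For the uniform distribution on the sphere, Theorem 2 gives $E_{m,n}[s+1]\ge const.\,m^{\frac1{n-1}}$ for all $m\ge n\ge3$. This is the order of growth announced in the abstract of [3], which Theorem 1 of that paper reaches up to a loss in the exponent. For $m\ge2048^{n-1}$, Theorem 2 also supplies the additional factor $n$ that was suggested as a possibility in [3] and established for the diameter in [2].

We have not tried to optimize the constants. As in [3], the bounds are informative only when $m$ is exponentially large in $N$.

## References

[1] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

[2] G. Bonnet, D. Dadush, U. Grupel, S. Huiberts, and G. Livshyts. Asymptotic bounds on the combinatorial diameter of random polytopes. *Discrete & Computational Geometry*, 2026, doi:10.1007/s00454-025-00814-6. Section numbers refer to arXiv:2112.13027.

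[3] K. H. Borgwardt and P. Huhn. A lower bound on the average number of pivot-steps for solving linear programs – valid for all variants of the simplex-algorithm. *Mathematical Methods of Operations Research*, 49:175–210, 1999.

[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[5] M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 3:91–106, 1992.

[6] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.
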